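# Heavy Ball with Adaptive Momentum: A One-Lemma Convergence Proof and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Ling, Shi, Li and Wang proposed a stochastic heavy ball method whose momentum is computed from recent gradients, and stated that it converges at the rates of stochastic gradient descent (SGD). That statement cannot be proved at full strength, because it is false. On a one-dimensional least squares problem, the mean iterate stays a fixed distance from the minimizer for all small learning rates. We prove a corrected statement from one short lemma, which covers the strongly convex, convex and nonconvex cases together. For the original method, the stated bounds hold after adding a noise term. They hold without that term for exact gradients, for every deterministic momentum schedule, and for the same adaptive rule applied with a logarithmic lag.

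## 1 Introduction

Let $f=\frac1n\sum_{i=1}^n f_i$ be an empirical risk on $\mathbb R^d$. The stochastic version of Polyak's heavy ball (HB) method [1] minimizes $f$ by

$$x^{k+1}=x^k-\gamma g^k+\beta_k(x^k-x^{k-1}),\qquad x^0=x^1,\tag{1}$$

where $\gamma>0$ and $g^k$ is a stochastic gradient at $x^k$. The adaptive stochastic heavy ball (ASHB) method of Sun et al. [2] fixes $0<\delta\le1$, sets $\beta_1=\beta_2=0$, and for $k\ge2$ takes $\beta_{k+1}=\rho_k$, where

$$\rho_k=\min\{1-\delta,\ (1-\sqrt{r_k})^2\},\qquad r_k=\gamma\frac{\|g^k-g^{k-1}\|}{\|x^k-x^{k-1}\|}.\tag{2}$$

The main convergence theorem of [2], its Theorem 1, concerns smooth $\nu$-strongly convex $f$ with unbiased, bounded stochastic gradients. It asserts

$$\mathbb E\|x^K-x^*\|^2\le(1-2\gamma\nu)^K\|x^1-x^*\|^2+C_1\gamma.\tag{S1}$$

The square on the left is missing in the printed statement, but the proof in [2] estimates the square. Our counterexample refutes both readings. Theorems 2 and 3 of [2] are the convex and nonconvex companions:

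$$\mathbb Ef(\bar x^K)-\min f\le\frac{\|x^1-x^*\|^2}{2\gamma K}+C_2\gamma,\tag{S2}$$

$$\min_{k\le K}\mathbb E\|\nabla f(x^k)\|^2\le C_3\gamma+\frac{C_4(f(x^1)-\min f)}{\gamma K}.\tag{S3}$$

Here $\bar x^K=\frac1K\sum_{k=1}^Kx^k$, and the constants do not depend on $\gamma$, $d$ or $K$. This paper addresses one question:

*When do these bounds hold, and can they be proved as directly as for SGD?*

### 1.1 Contributions

We show that HB satisfies the one-step descent inequality of SGD, up to an explicit error (Lemma 1). The proof adds two Taylor bounds taken at the same point, which cancels the momentum term exactly. The three convergence theorems then follow in a few lines each. There is no auxiliary sequence, no separate estimate of momentum cross terms, and no condition on how fast $\beta_k$ varies.

The resulting bounds (Theorems 1–3) contain one term that is absent from (S1)–(S3). Corollary 1 lists the cases in which it disappears. Theorem 4 shows that it cannot be dropped for ASHB: all three statements fail for every $\delta\in(0,1)$, including the value $10^{-3}$ used in [2].

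We do not treat the quadratic, proximal or Adam results of [2].

### 1.2 Additional Related Works

**Heavy ball.** The usual short analysis passes to the sequence $x^k+\frac{\beta}{1-\beta}(x^k-x^{k-1})$, which moves like SGD, and then transfers the estimates back to $x^k$ [3, 4]. Time-varying versions couple the momentum to the step sizes [5, 6], or require the increments of $\beta_k/(1-\beta_k)$ to vanish [7]. The proof in [2] instead uses a step bound and two inductions on cross terms (its Lemmas 3–5). We keep its step bound and its use of geometric weights.

**Inertial methods.** The closest precedent for Lemma 1 is the argument of Alvarez and Attouch [8] for the inertial proximal method. They derive a scalar recursion for the increments of $\|x^k-x^*\|^2$. We use such a recursion for a general smooth test function and with noisy gradients.

**Bias from adaptivity.** Reddi et al. [9] used a rare large gradient to make Adam fail, and our example borrows that device. Delaying an adaptive quantity to decorrelate it from the gradient is the idea of AdaShift [10] and Delayed Adam [11], where it is applied to step sizes. Topollai and Choromanska [12] note that a gradient-dependent momentum cannot be taken outside expectations. They analyze their own rule under a momentum cap that tends to zero. We know of no earlier counterexample for (2).

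### 1.3 Notation

The norm is Euclidean, $t^+=\max(t,0)$, and $t^-=\max(-t,0)$. We write $b=1-\delta$, and $x^*$ is a minimizer of $f$. The initial point is deterministic, as in the algorithm of [2]. The $\sigma$-algebra $\mathcal F_k$ records the history before $g^k$ is drawn. The noise is $e^k=g^k-\nabla f(x^k)$, and $\sigma^2=\sup_k\mathbb E\|e^k\|^2$.

## 2 Motivation and Algorithms

In (1), the gradient $g^j$ eventually moves the iterate by

$$-\gamma\,(1+\beta_{j+1}+\beta_{j+1}\beta_{j+2}+\cdots)\,g^j.$$

If the weight in parentheses depends on $g^j$, unbiased gradients can produce biased motion. This happens under (2). It persists as $\gamma\to0$, since the factor $\gamma$ in $r_k$ cancels against the step length.

This is the gap in [2]. Its Lemmas 4 and 5 take $\beta_k$ outside an expectation and then replace $g^{k-1}$ by its mean, although $\beta_k$ is a function of $g^{k-1}$.

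The terms of the weight decay geometrically, so only the first few need to be known before $g^j$ is drawn. This suggests analyzing ASHB as a member of the following family.

> **Algorithm 1: ASHB with lag $\tau\ge0$**
>
> Set $\beta_1=\dots=\beta_{\tau+2}=0$. For $k=1,2,\dots$:
>
> 1. Draw $g^k$ and update by (1).
> 2. If $k\ge2$, set $\beta_{k+1+\tau}=\rho_k$.

The case $\tau=0$ is ASHB. A positive lag requires $\tau$ more stored scalars and no more gradients.

Rule (2) is undefined when $x^k=x^{k-1}$, and we then set $\rho_k=b$. The upper bounds below hold for any choice in $[0,b]$. In the counterexample, $b$ is the value forced by continuity.

## 3 Convergence Analysis

The first three assumptions are those of [2].

**Assumption 1.** $\mathbb E[g^k\mid\mathcal F_k]=\nabla f(x^k)$.

**Assumption 2.** $\nabla f$ is $L$-Lipschitz.

**Assumption 3.** $\|g^k\|\le R$ almost surely, for all $k$.

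**Assumption 4.** All $\beta_i$ lie in $[0,b]$. For some $\tau\in\{0,1,\dots,\infty\}$, $\beta_i$ is $\mathcal F_k$-measurable whenever $i\le k+\tau$.

Assumption 4 places no restriction on ASHB, which satisfies it with $\tau=0$. Algorithm 1 satisfies it with its own lag, and a deterministic schedule satisfies it with $\tau=\infty$. Put

$$\theta=b^{\tau+1}/\delta,\qquad\text{with }\theta=0\text{ if }\tau=\infty.$$

Assumptions 1 and 3 give $\|\nabla f(x^k)\|\le R$ and $\sigma\le R$.

### 3.1 Convergence of HB with Adaptive Momentum

In this subsection, $(x^k)$ is generated by (1), $f$ is differentiable, and Assumptions 1, 3 and 4 hold.

**Theorem 1 (Strongly convex case).** *If $f$ is $\nu$-strongly convex and $\gamma\le1/(2\nu)$, then*

$$\mathbb E\|x^K-x^*\|^2\le(1-2\gamma\nu)^{K-1}\|x^1-x^*\|^2+\frac{R^2}{\nu\delta^3}\gamma+\frac{\theta\sigma^2}{4\nu^2}.$$

The contraction factor is that of (S1). Neither Assumption 2 nor a Hessian is needed.

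**Theorem 2 (Convex case).** *Let $f$ be convex with a minimizer $x^*$, and put $D_K=\max_{k\le K}(\mathbb E\|x^k-x^*\|^2)^{1/2}$. Then*

$$\mathbb Ef(\bar x^K)-\min f\le\frac{\|x^1-x^*\|^2}{2\gamma K}+\frac{R^2}{\delta^3}\gamma+\theta\sigma D_K.$$

**Theorem 3 (Nonconvex case).** *If Assumption 2 holds and $f$ is bounded below, then*

$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(x^k)\|^2\le\frac{f(x^1)-\inf f}{\gamma K}+\frac{LR^2}{\delta^3}\gamma+\frac{\theta\sigma^2}{4}.$$

In each theorem, the last term is the correction to [2]. When it is zero or of order $\gamma$, we recover the original bounds.

**Corollary 1.** *For $f$ as in the respective theorem, (S1) holds for all $\gamma\le1/\nu$, and (S2) and (S3) hold for all $\gamma>0$, in each of the following cases:*

- *(a) the gradients are exact and the momentum rule is arbitrary, for instance (2);*
- *(b) the gradients are stochastic and $(\beta_k)$ is any deterministic sequence in $[0,b]$;*
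- *(c) the gradients are stochastic and Algorithm 1 is run with $\tau\ge\delta^{-1}\ln(1/\gamma)$, where (S2) also requires $\tau\ge\delta^{-1}\ln K$.*

*Moreover, (S1) and (S3) hold for unmodified ASHB if $\sigma^2\le R^2\gamma$.*

The last condition is met by batches of at least $1/\gamma$ independent sample gradients of norm at most $R$. The restriction $\gamma\le1/\nu$ is necessary: beyond it, the right side of (S1) is negative for large odd $K$ unless $x^1=x^*$.

### 3.2 Non-convergence of ASHB

**Theorem 4 (Counterexample).** *Let $0<\delta<1$, let $n\ge2000/(\delta b^2)$ be an integer, and put $N=n-1$. On $\mathbb R$, define*

$$f_i(x)=\tfrac12x^2\quad(i<n),\qquad f_n(x)=\tfrac N2(x-1)^2,$$

*so that $x^*=\frac12$ and $\nu=L=2N/n$. Run ASHB with one independent uniform sample per step, from $x^0=x^1\in[0,\frac14]$, with any $0<\gamma\le\delta^2/n^2$. Then Assumptions 1–3 hold with $R=n$, and*

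$$\mathbb Ex^k\le x^*-c\quad\text{for every }k\ge1,\qquad c=b^2/200.$$

The permitted starting points include $0$, the initialization of [2]. By Jensen's inequality, for every $K$,

$$\mathbb E|x^K-x^*|\ge c,\qquad \mathbb Ef(\bar x^K)-\min f\ge c^2/2,\qquad \min_{k\le K}\mathbb E|f'(x^k)|^2\ge c^2.$$

The problem, $R$ and $c$ do not depend on $\gamma$. The right sides of (S1)–(S3) tend to zero when $K\to\infty$ and then $\gamma\to0$. Hence all three statements are false for ASHB, whatever the constants.

The example also shows that the correction in Theorem 1 has the right form. Replace $f_i(x)$ by $\mu\lambda^2f_i(x/\lambda)$ and $\gamma$ by $\gamma/\mu$, where $\lambda,\mu>0$, and multiply $x^1$ by $\lambda$. This preserves every $\beta_k$ and multiplies both the error and $\sigma/\nu$ by $\lambda$. Since $\sigma/\nu\le n$ before scaling, the mean squared error is at least $(c/n)^2\sigma^2/\nu^2$. Thus for $\tau=0$ the correction is optimal up to a factor depending only on $\delta$.

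The proofs are in the appendices. Lemma 1 and Appendices B–D contain the entire convergence argument.

## 4 Concluding Remarks

One scalar recursion reduces HB with arbitrary bounded momentum to the standard analysis of SGD. It also isolates the cost of computing the momentum from recent noise. For ASHB this cost is an error floor, which a logarithmic lag removes. We have not determined the best dependence on $\delta$, and we make no claim about how the lag performs in practice.

## Appendix A: Technical Lemmas

**Lemma 1 (Descent inequality).** *Suppose Assumptions 1, 3 and 4 hold. Let $\Phi:\mathbb R^d\to\mathbb R$ have an $M$-Lipschitz gradient and satisfy $\langle\nabla\Phi,\nabla f\rangle\ge0$ everywhere. Put $u_j=\langle\nabla\Phi(x^j),g^j\rangle$, and suppose $\mathbb Eu_j^-\le\eta$ for $j\le k$. Then*

$$\mathbb E\Phi(x^{k+1})\le\mathbb E\Phi(x^k)-\gamma\,\mathbb E\langle\nabla\Phi(x^k),\nabla f(x^k)\rangle+\frac{M\gamma^2R^2}{\delta^3}+\gamma\theta\eta.\tag{3}$$

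**Proof.** Every step has length at most $s=\gamma R/\delta$, by induction, because $\gamma R+bs=s$. In particular, all expectations below are finite.

Let $\Delta_k=\Phi(x^{k+1})-\Phi(x^k)$, so that $\Delta_0=0$. Taylor's bound at $x^k$, applied forward and backward, gives

$$\begin{aligned}\Delta_k&\le\langle\nabla\Phi(x^k),x^{k+1}-x^k\rangle+Ms^2/2,\\-\Delta_{k-1}&\le\langle\nabla\Phi(x^k),x^{k-1}-x^k\rangle+Ms^2/2.\end{aligned}$$

Add $\beta_k$ times the second line to the first. By (1), the momentum cancels, leaving $\Delta_k\le\beta_k\Delta_{k-1}+Ms^2-\gamma u_k$. Iterating,

$$\Delta_k\le\frac{Ms^2}{\delta}-\gamma u_k-\gamma\sum_{j=1}^{k-1}\pi_ju_j,\qquad \pi_j=\beta_{j+1}\cdots\beta_k\in[0,b^{k-j}].$$

Now take expectations. We have $\mathbb Eu_k=\mathbb E\langle\nabla\Phi(x^k),\nabla f(x^k)\rangle$. If $k-j\le\tau$, then $\pi_j$ is $\mathcal F_j$-measurable, so

$$\mathbb E[\pi_ju_j]=\mathbb E[\pi_j\langle\nabla\Phi(x^j),\nabla f(x^j)\rangle]\ge0.$$

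If $k-j>\tau$, then $\mathbb E[\pi_ju_j]\ge-b^{k-j}\eta$. Since $\sum_{i>\tau}b^i=\theta$, this proves (3). ∎

The next lemma is used only for the counterexample.

**Lemma 2 (Overshoot).** *Let $y_1,\dots,y_{K+1}$ be real numbers with $y_1\le a$ and all increments at most $s$, where $s\ge0$. Suppose $y_{k+1}-y_k\le b(y_k-y_{k-1})^+$ whenever $2\le k\le K$ and $y_k>a$. Then $y_{K+1}\le a+s/\delta$.*

**Proof.** Let $j\le K$ be the last index with $y_j\le a$. By induction, $y_{k+1}-y_k\le b^{k-j}s$ for $j\le k\le K$. Sum these inequalities. ∎

## Appendix B: Proof of Theorem 1

Take $\Phi(x)=\frac12\|x-x^*\|^2$, so that $M=1$. Strong convexity gives $\langle\nabla\Phi,\nabla f\rangle\ge2\nu\Phi$. Hence

$$u_j\ge\nu\|x^j-x^*\|^2-\|x^j-x^*\|\,\|e^j\|\ge-\frac{\|e^j\|^2}{4\nu},$$

and we may take $\eta=\sigma^2/(4\nu)$. Then (3) yields

$$\mathbb E\Phi(x^{k+1})\le(1-2\gamma\nu)\,\mathbb E\Phi(x^k)+\frac{\gamma^2R^2}{\delta^3}+\frac{\gamma\theta\sigma^2}{4\nu}.$$

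Iterate, use $\sum_{i\ge0}(1-2\gamma\nu)^i=1/(2\gamma\nu)$, and multiply by $2$. ∎

## Appendix C: Proof of Theorem 2

Take the same $\Phi$. Convexity gives $\langle\nabla\Phi,\nabla f\rangle\ge f-\min f\ge0$. Hence $u_j\ge-\|x^j-x^*\|\,\|e^j\|$, and Cauchy–Schwarz allows $\eta=\sigma D_K$. Sum (3) over $k\le K$, divide by $\gamma K$, and use $f(\bar x^K)\le\frac1K\sum_{k\le K}f(x^k)$. ∎

## Appendix D: Proof of Theorem 3

Take $\Phi=f$ and $M=L$. Then

$$u_j\ge\|\nabla f(x^j)\|^2-\|\nabla f(x^j)\|\,\|e^j\|\ge-\|e^j\|^2/4,$$

so we may take $\eta=\sigma^2/4$. Sum (3) over $k\le K$ and divide by $\gamma K$. ∎

## Appendix E: Proof of Corollary 1

In cases (a) and (b), $\theta\sigma=0$.

In case (c), $b^{\tau+1}\le e^{-\delta\tau}\le\gamma$, so $\theta\sigma^2\le R^2\gamma/\delta$. The same bound on $\theta\sigma^2$ holds if $\tau=0$ and $\sigma^2\le R^2\gamma$. For (S2) in case (c), we also have $b^{\tau+1}\le1/K$. The step bound gives $D_K\le\|x^1-x^*\|+K\gamma R/\delta$, and therefore

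$$\theta\sigma D_K\le\gamma\left(\frac{R\|x^1-x^*\|}{\delta}+\frac{R^2}{\delta^2}\right).$$

This proves (S2) and (S3), with $C_4=1$.

For (S1), it remains to match the exponent and the range of $\gamma$. Strong convexity gives $\|x^k-x^*\|\le\|\nabla f(x^k)\|/\nu\le R/\nu$.

- If $\gamma\le1/(2\nu)$, changing the exponent from $K-1$ to $K$ costs at most $2\gamma R^2/\nu$.
- If $1/(2\nu)<\gamma\le1/\nu$, the left side of (S1) is at most $R^2/\nu^2$, and the first term on the right is at least $-R^2/\nu^2$. So (S1) holds once $C_1\ge4R^2/\nu$.

Thus $C_1=\dfrac{R^2}{\nu\delta^3}+\dfrac{4R^2}{\nu}+\dfrac{R^2}{4\delta\nu^2}$ works in every case. ∎

## Appendix F: Proof of Theorem 4

Call step $k$ *rare* if it samples $f_n$, and *common* otherwise. Thus $g^k=N(x^k-1)$ at a rare step and $g^k=x^k$ at a common step. Assumptions 1 and 2 are immediate.

Put $m^k=(x^k-x^{k+1})/\gamma$ and $\ell_k=(b-\beta_k)m^{k-1}$. Then $m^0=0$, and

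$$m^k=g^k+\beta_km^{k-1}=g^k+bm^{k-1}-\ell_k,\qquad r_k=\frac{|g^k-g^{k-1}|}{|m^{k-1}|}.\tag{4}$$

The term $\ell_k$ is the momentum lost relative to the constant choice $\beta=b$. We show that this loss falls mainly on the rare gradients, which are the ones pulling the iterate to the right.

**Step 1: the iterates stay in $I=[-1/n,\,1+1/n]$.**

Suppose $x^1,\dots,x^K\in I$. For $k\le K$ we then have $-n\le g^k\le2$, so $|x^{k+1}-x^k|\le\gamma n/\delta\le\delta/n$. Either kind of step gives $g^k\ge0$ when $x^k>1$, and $g^k\le0$ when $x^k<0$. Apply Lemma 2 with $s=\delta/n$, first to $(x^k)$ with $a=1$ and then to $(-x^k)$ with $a=0$. This gives $x^{K+1}\in I$.

Consequently, Assumption 3 holds with $R=n$. Also $\mathbb E|g^k|=\frac Nn\mathbb E(|x^k|+|x^k-1|)\le2$. By (4), for all $k$,

$$m^k\le2/\delta,\qquad \mathbb E|m^k|\le2/\delta,\qquad|x^{k+1}-x^k|\le\delta/n.\tag{5}$$

We can now justify the convention of Section 2. If steps $k-1$ and $k$ have the same kind, then $r_k$ equals $\gamma$ or $\gamma N$ whenever it is defined. Both values are at most $\delta^2/4$, so $(1-\sqrt{r_k})^2\ge1-2\sqrt{r_k}\ge b$, and $\rho_k=b$. If the kinds differ, then $r_k\to\infty$ as $x^k-x^{k-1}\to0$, because $x\ne N(x-1)$ on $I$. In both cases $\rho_k=b$ is the continuous extension.

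**Step 2: if $k\ge4$ and $\mathbb Ex^{k-2}\le\frac12$, then $\mathbb E\ell_k\le-b^2/60$.**

If steps $k-2$ and $k-1$ are both common, then $\beta_k=b$ and $\ell_k=0$. The complementary event has probability at most $2/n$. By (5),

$$\mathbb E\ell_k^+\le\frac4{n\delta}\le\frac{b^2}{500}.\tag{6}$$

Put $A=40/\delta$. Let $B\in\mathcal F_{k-2}$ be the event that step $k-3$ is common, $|m^{k-3}|\le A$, and $x^{k-2}\le\frac34$. Markov's inequality, applied to $|m^{k-3}|$ and to $x^{k-2}+1/n\ge0$, gives

$$\mathbb P(B^c)\le\frac1n+\frac1{20}+\frac{1/2+1/n}{3/4}\le\frac34.$$

Let $G$ be the event that $B$ occurs, step $k-2$ is rare, and step $k-1$ is common. By independence, $\mathbb P(G)\ge N/(4n^2)$.

On $G$, put $H=-g^{k-2}$. Then $H\ge N/4\ge n/5\ge10A/b$, while $|g^{k-3}|$, $|g^{k-1}|$ and $|m^{k-3}|$ are all at most $A$. We draw three conclusions.

1. Either $m^{k-3}=0$ or $r_{k-2}\ge(H-A)/A\ge9$. Hence $\beta_{k-1}=b$.

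2. Both $-m^{k-2}$ and $g^{k-1}-g^{k-2}$ lie in $[H-A,H+A]$. Hence $|r_{k-1}-1|\le2A/(H-A)\le2b/9$, and
$$\beta_k\le(1-\sqrt{r_{k-1}})^2\le(1-r_{k-1})^2\le b/2.$$

3. By the first conclusion and (4),
$$m^{k-1}=g^{k-1}+bm^{k-2}\le2A-bH\le-4bH/5\le-bN/5.$$

Therefore $\ell_k\le-b^2N/10$ on $G$. Combining this with (6),

$$\mathbb E\ell_k\le\frac{b^2}{500}-\frac{b^2N^2}{40n^2}\le\frac{b^2}{500}-\frac{b^2}{50}\le-\frac{b^2}{60}.$$

**Step 3: the mean stays to the left of $x^*$.**

Put $y_k=\mathbb Ex^k$ and $a=\frac12-b^2/120$. We prove by induction that $y_k\le a+1/n$. Note that $a+1/n\le\frac12-b^2/200$, because $1/n\le b^2/2000$.

By (5), $y_1,y_2,y_3\le\frac14+2/n<a$. Assume the claim holds up to index $K$, and consider any $k\le K$ with $y_k>a$. Then $k\ge4$ and $y_{k-2}\le\frac12$, so Step 2 gives

$$\mathbb Eg^k=\frac{2N}n\Big(y_k-\frac12\Big)\ge-\frac{b^2}{60}\ge\mathbb E\ell_k.$$

By (4), $\mathbb Em^k\ge b\,\mathbb Em^{k-1}$, that is, $y_{k+1}-y_k\le b(y_k-y_{k-1})$. Lemma 2 with $s=\delta/n$ now gives $y_{K+1}\le a+1/n$, which completes the induction. ∎
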